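\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\overline{\mathbb{B}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hg}{\mathbf{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Graph}{\operatorname{Graph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ST}{\operatorname{ST}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
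\newtheorem{remark}{Remark}[section]

\title{Minimax rates for empirical subgradients of smooth optimal transport objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training with an optimal transport loss relies on subgradients computed from samples. For smooth costs and models, these converge graphically to the population subdifferential. We determine the worst-case speed of this convergence and prove that no algorithm finds population stationary points faster. All rates are up to logarithmic factors. We assume that the cost and the model are bounded in $C^2$, that the number of parameters is fixed, and that one marginal enters the cost through $d$ bounded coordinates. With $n$ samples from arbitrary marginals, the rate is $n^{-4/13}$ for $d=1$ and $n^{-1/\max(d,4)}$ for $d\ge2$. It is $n^{-1/\max(d,2)}$ when these coordinates have a fixed density bounded above and below on a cube, and $n^{-1/2}$ for costs computed by sorting. Thus in dimensions two and three, a squared Wasserstein loss is estimated at rate $n^{-1/2}$ but its stationary points only at rate $n^{-1/4}$, already for a ridge-regularized linear model with one parameter. For $d\ge8$, a stochastic subgradient method attains the optimal rate with a constant independent of the number of parameters.
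\end{abstract}

\section{Introduction}

Generative modeling, minimum distance estimation and learning under distributional constraints all lead to objectives of the form
\[
T(\theta)=\min_{\gamma\in\Pi(\mu,\nu)}\int C(\theta,x,y)\di\gamma(x,y),
\]
where the cost $C$ compares the outputs of models with parameter $\theta$. The marginals are known through $n$ samples. One therefore runs a subgradient method on the empirical objective $T_n$, which is in general neither convex nor differentiable. Le \cite{le} proved that, for continuously differentiable costs, the graph of $\partial T_n$ eventually lies in any neighborhood of the graph of $\partial T$. Stationary points of $T_n$ are then nearly stationary for $T$ once $n$ is large enough.

This leaves open how large $n$ must be, and whether another use of the data would do better. For an ordinary average of smooth losses, values and gradients both converge at rate $n^{-1/2}$. A transport subgradient is an average against an optimal plan, and the plan depends on the whole sample. We show that this dependence changes the rate, even in dimensions where the values converge at rate $n^{-1/2}$.

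\paragraph{Contributions and organization of the paper.}
We consider costs and models that are bounded in $C^2$, with a fixed number of parameters, such that $x$ enters the cost through a point of $[0,1]^d$. Depending on the application, $d$ is the dimension of the outputs or of the latent variable. Theorem~\ref{th:upper} bounds the distance between the graphs of $\partial T_n$ and $\partial T$, in both directions. Theorem~\ref{th:lower} gives matching lower bounds for the easier task of finding one nearly stationary point, by any algorithm. Up to logarithmic factors, the worst-case rates are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Arbitrary marginals & $n^{-4/13}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/d}$\\
$\mu$ comparable to the uniform law on $[0,1]^d$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/d}$\\
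Costs computed by sorting & $n^{-1/2}$ & & & \\ \hline
For comparison: values of $T$ (known) & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-2/d}$
\end{tabular}
\end{center}
None of the upper bounds requires uniqueness of optimal plans or existence of a transport map. The third row extends to sliced costs (Corollary~\ref{cor:sliced}). For $d\ge8$, the dependence on the number of parameters can be removed from the stationarity guarantee (Theorem~\ref{th:sgd}).

The exponent $1/4$ has a geometric origin. An optimal plan may link $\sqrt n$ atoms into a chain, and $n$ samples cannot reliably tell whether a fixed fraction of the mass has slid by one link along it. On a line, sorting forces the links to have average length at most $n^{-1/2}$. In dimensions two and three, the chain can be folded so that its links have length about $n^{-1/4}$ and it remains optimal. The exponent $4/13$ comes from a square-root stability estimate for Kantorovich potentials on the line (Lemma~\ref{lem:potentials}).

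The results are stated in Section~\ref{sec:main}. Section~\ref{sec:tools} gathers the tools that relate values to subgradients. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}.

\paragraph{Related works.}
The closest work is \cite{le}, from which we take the problem and the envelope formula. Its convergence theorem is qualitative and holds under weaker assumptions than ours, namely $C^1$ costs and moment conditions. It also shows that convergence can fail for nonsmooth costs and models.

\emph{Limits of subdifferentials.} Davis and Drusvyatskiy \cite{dd} obtain parametric graphical rates, up to logarithms, for sample averages of weakly convex losses. They also convert uniform bounds on values into bounds on graphs, at the price of a square root. Further laws of large numbers for subdifferentials of expectations appear in \cite{le2,tr}. A transport objective is nonlinear in the marginals, so results on expectations do not apply to it directly.

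\emph{Statistical optimal transport.} Rates for the value of a smooth transport problem are established in \cite{chizat,mnw,hsm}, with minimax lower bounds in \cite{nwr,mnw}. Our upper bound for arbitrary marginals and $d\ge2$ is a short combination of their entropy argument with the conversion of \cite{dd}. Our contribution in that case is to show that the square root cannot be avoided by any algorithm. Rates for maps and potentials are known when the Brenier potential is smooth and strongly convex \cite{mbnww,gms}. Minimum Wasserstein estimators are studied in \cite{bernton}, with a rate for one-dimensional observations. Stability and near-uniqueness of potentials, under conditions on one marginal or its support, are studied in \cite{dm,lm,ford}.

\paragraph{Notations and essential definitions.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\B$ for the closed unit ball, $\partial$ for the Clarke subdifferential, and $\Pi(\mu,\nu)$ for the set of couplings. The Wasserstein distances are $W_q$, $1\le q\le\infty$. For a signed measure $\alpha$ and a class of functions $\mathcal H$, set $\|\alpha\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\di\alpha|$. The letters $K$ and $\kappa$ denote positive constants whose values may change between occurrences. Optimal plans and maximizers are always chosen measurably.

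\emph{Graphs.} The parameter set $\Theta\subset\R^p$ is convex and compact, $N_\Theta$ is its normal cone, and $\Omega=\{\theta:\dist(\theta,\Theta)<1\}$. For $F$ Lipschitz on $\Omega$ and $A\subset\Omega$, let $\Graph_A\partial F=\{(\theta,v):\theta\in A,\ v\in\partial F(\theta)\}$. With the excess $\D(A,B)=\sup_{a\in A}\dist(a,B)$, define
\[
\Hg(F,G)=\max\bigl\{\D(\Graph_\Theta\partial F,\Graph_\Omega\partial G),\ \D(\Graph_\Theta\partial G,\Graph_\Omega\partial F)\bigr\}.
\]
If $\Hg(F,G)<\varepsilon<1$, then $\partial F(\theta)\subset\partial G(\theta+\varepsilon\B)+\varepsilon\B$ for all $\theta\in\Theta$, and likewise with $F$ and $G$ exchanged.

\emph{Stationarity.} The residual of $\theta\in\Theta$ is
\[
\res_F(\theta)=\inf_{\zeta\in N_\Theta(\theta)}\dist\bigl((\theta,-\zeta),\Graph_\Omega\partial F\bigr).
\]
It vanishes exactly at critical points, that is, when $0\in\partial F(\theta)+N_\Theta(\theta)$. Every critical point $\theta$ of $G$ satisfies $\res_F(\theta)\le\Hg(F,G)$.

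\section{Main results}\label{sec:main}

\subsection{Rates of convergence for empirical subgradients}

Let $\X,\Y$ be compact metric spaces and $\mcU=[0,1]^d$. Given $f:\overline\Omega\times\X\to\mcU$ and $c:\overline\Omega\times\mcU\times\Y\to\R$, write $f_\theta=f(\theta,\cdot)$ and set
\[
C(\theta,x,y)=c(\theta,f_\theta(x),y),\qquad
T(\theta;\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\int C(\theta,x,y)\di\gamma(x,y).
\]
Fix probability measures $\mu$ on $\X$ and $\nu$ on $\Y$. Let $\mu_n,\nu_n$ be the empirical measures of independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with $n\ge2$. We study $T=T(\cdot\,;\mu,\nu)$ and $T_n=T(\cdot\,;\mu_n,\nu_n)$.

Two choices are of particular interest. With $c(\theta,u,y)=c_0(u,g_\theta(y))$, the objective is the transport cost between $(f_\theta)_\#\mu$ and $(g_\theta)_\#\nu$, as in \cite{le}, and $d$ is the output dimension. With $f_\theta(x)=x$ and $c(\theta,x,y)=\frac12\|G(\theta,x)-y\|^2$, it is the loss of a generator $G$. Then $d$ is the latent dimension, whatever the dimension of the data.

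\begin{assumption}[Smoothness]\label{ass:smooth}
The maps $f(\cdot,x)$ and $c(\cdot,\cdot,y)$ are of class $C^2$. The maps $f,c$ and their first derivatives are jointly continuous in all variables. A constant $L\ge1$ bounds $|c|$ and the norms of the first two derivatives of $f(\cdot,x)$, $c(\cdot,\cdot,y)$ and $C(\cdot,x,y)$.
\end{assumption}

Each of the next two conditions gives faster rates in low dimension.

\begin{assumption}[One regular marginal]\label{ass:regular}
We have $\X=\mcU$ and $f_\theta(x)=x$, and $\mu$ has a density with values in $[1/L,L]$.
\end{assumption}

\begin{assumption}[Sorting]\label{ass:sorting}
We have $d=1$ and $c(\theta,u,y)=c_0(u,g_\theta(y))$. The map $g:\overline\Omega\times\Y\to[0,1]$ satisfies the same conditions as $f$. The function $c_0\in C^2([0,1]^2)$ has its first two derivatives bounded by $L$, and $\partial_{12}c_0\le0$.
\end{assumption}

Assumption~\ref{ass:regular} covers a smooth generator fed with uniform noise and compared to any compactly supported data distribution. Assumption~\ref{ass:sorting} covers the quadratic fairness penalty of \cite{le} for bounded smooth scores.

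\begin{theorem}[Upper bounds]\label{th:upper}
Under Assumption~\ref{ass:smooth}, there is $K$, depending only on $d$, $L$, $p$ and the diameter of $\Theta$, such that
\[
\E\,\Hg(T_n,T)\le K r_n,
\]
where $r_n$ is given as follows.
\begin{enumerate}
\item For arbitrary marginals,
\[
r_n=\begin{cases}
n^{-4/13}&d=1,\\
n^{-1/4}&d=2,3,\\
n^{-1/4}(\log n)^{1/2}&d=4,\\
n^{-1/d}&d\ge5.
\end{cases}
\]
\item If Assumption~\ref{ass:regular} also holds,
\[
r_n=\begin{cases}
n^{-1/2}(\log n)^{1/2}&d=1,\\
n^{-1/2}(\log n)^{3/4}&d=2,\\
n^{-1/d}(\log n)^{1/d}&d\ge3.
\end{cases}
\]
\item If Assumption~\ref{ass:sorting} also holds, $r_n=n^{-1/2}(\log n)^{1/2}$.
\end{enumerate}
In particular, any critical point $\hat\theta$ of $T_n$ satisfies $\E\res_T(\hat\theta)\le Kr_n$.
\end{theorem}

\subsection{Lower bounds for all algorithms}

An \emph{estimator} is any measurable, possibly randomized, function $\hat\theta\in\Theta$ of the two samples. Our lower bounds use one scalar parameter and population objectives that are easy to minimize. They have a critical point $\theta_*\in(-1,1)$ such that
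\begin{equation}\label{eq:growth}
v\,(\theta-\theta_*)\ge(\theta-\theta_*)^2\qquad\text{for all }(\theta,v)\in\Graph_\Omega\partial T.
\end{equation}
In particular, $\theta_*$ is the only critical point.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $\Theta=[-1,1]$. Fix one of the three settings of Theorem~\ref{th:upper} and a dimension $d$ allowed in it. There exist $\X,\Y,f,c,L$ and $\kappa>0$, independent of $n$, with the following property. For every large $n$ and every estimator $\hat\theta$, there are marginals $\mu,\nu$ such that the assumptions of the setting and \eqref{eq:growth} hold, and
\[
|\hat\theta-\theta_*|\ge\res_T(\hat\theta)\ge\kappa\,\underline r_n
\]
with probability at least $1/4$. The rate $\underline r_n$ is given as follows.
\begin{enumerate}
\item For arbitrary marginals,
\[
\underline r_n=\begin{cases}
n^{-4/13}(\log n)^{-1}&d=1,\\
n^{-1/4}(\log n)^{-1}&d=2,\\
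n^{-1/4}&d=3,4,\\
n^{-1/d}(\log n)^{-3}&d\ge5.
\end{cases}
\]
\item Under Assumption~\ref{ass:regular}, $\underline r_n=n^{-1/2}$ for $d\le2$ and $\underline r_n=n^{-1/d}(\log n)^{-3}$ for $d\ge3$.
\item Under Assumption~\ref{ass:sorting}, $\underline r_n=n^{-1/2}$.
\end{enumerate}
In item 1 for $d\ge2$, and in item 2 for $d\ge3$, the objective can be taken of the form
\[
T(\theta)=\tfrac12W_2^2\bigl(\mu,\operatorname{Law}(z+\theta w)\bigr)+\tfrac\lambda2\theta^2,\qquad (z,w)\sim\nu,
\]
where $z\in[0,1]^d$, $\|w\|\le1$, and $\lambda$ is an absolute constant.
\end{theorem}

Taking for $\hat\theta$ a minimizer of $T_n$ shows that the same lower bounds hold for $\Hg(T_n,T)$. Every exponent in Theorem~\ref{th:upper} is therefore sharp. As usual for minimax bounds, the unfavorable marginals depend on $n$.

\subsection{Extension to sliced costs}

Let $\rho$ be a probability measure on a compact set of directions $\xi$. For each $\xi$, let $T^\xi$ be an objective with marginals $\mu,\nu$ that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:sorting}, with $c_0$ and $L$ independent of $\xi$. Suppose that the models $f,g$ and their gradients are jointly continuous in $\xi$ and the other variables. After rescaling, this covers the squared sliced Wasserstein distance between bounded smooth models in any dimension. For $\xi_1,\dots,\xi_k$ i.i.d.\ from $\rho$ and independent of the data, set
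\[
\ST=\int T^\xi\di\rho(\xi),\qquad \ST_{n,k}=\frac1k\sum_{j=1}^kT_n^{\xi_j}.
\]

\begin{corollary}[Sliced costs]\label{cor:sliced}
In this setting, with $N=\min(n,k)\ge2$ and $K$ as in Theorem~\ref{th:upper}, we have $\E\,\Hg(\ST_{n,k},\ST)\le K(\log N/N)^{1/2}$.
\end{corollary}

No relation between $n$ and $k$ is required. In \cite[Theorem 2.2]{le}, the number of directions is chosen after the sample sizes.

\subsection{A subgradient method for models with many parameters}

The constant in Theorem~\ref{th:upper} depends on $p$. This dependence can be avoided along the iterates of the following method. Let $s=\lceil(n/\log n)^{1/4}\rceil$ and fix $\theta_0\in\Theta$. For $t=0,\dots,s-1$, compute an optimal plan for $T_n(\theta_t)$ and view it as a distribution on pairs of indices. Draw $s$ independent pairs $(i,j)$ from it, let $G_t$ be the average of the corresponding gradients $\nabla_\theta C(\theta_t,x_i,y_j)$, and set
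\[
\theta_{t+1}=\proj_\Theta\bigl(\theta_t-G_t/(2L)\bigr).
\]
Return a point $\hat\theta$ chosen uniformly among $\theta_1,\dots,\theta_s$.

\begin{theorem}[A guarantee independent of $p$]\label{th:sgd}
Under Assumption~\ref{ass:smooth}, there is $K$, depending only on $d$ and $L$, such that
\[
\E\res_T(\hat\theta)\le K\bigl(n^{-1/d}+(\log n/n)^{1/8}\bigr).
\]
\end{theorem}

By Theorem~\ref{th:lower}, this is optimal up to logarithms when $d\ge8$.

\section{From values to graphs of subdifferentials}\label{sec:tools}

Assumption~\ref{ass:smooth} is in force in this section and the next one.

\subsection{Approximate subgradients}

The envelope formula \cite[Lemma 2.1]{le} states that, for any marginals and any $\theta\in\Omega$,
\begin{equation}\label{eq:envelope}
\partial T(\theta)=\Bigl\{\int\nabla_\theta C(\theta,x,y)\di\gamma(x,y):\ \gamma\text{ is optimal for }T(\theta)\Bigr\}.
\end{equation}
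Hence subgradients have norm at most $L$, so that $\Hg(T_n,T)\le2L$ and $\res_T\le L$. It is therefore enough to prove the upper bounds for large $n$. Using a plan that is optimal at $\theta$ as a competitor at $\theta'\in\Omega$ gives
\begin{equation}\label{eq:semiconcave}
T(\theta')\le T(\theta)+\langle v,\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2\qquad\text{for all }v\in\partial T(\theta).
\end{equation}
The same holds for $T_n$. The next lemma is a local form of the Br\o ndsted--Rockafellar principle \cite{br}; see also \cite{dd}.

\begin{lemma}\label{lem:br}
Let $F$ be Lipschitz on $\Omega$, let $r,\delta>0$, and suppose $\theta+r\B\subset\Omega$. If $F(\theta')\le F(\theta)+\langle v,\theta'-\theta\rangle+\delta$ whenever $\|\theta'-\theta\|=r$, then
\[
\dist\bigl((\theta,v),\Graph_\Omega\partial F\bigr)\le r+4\delta/r.
\]
\end{lemma}

\begin{proof}
The function $\theta'\mapsto F(\theta')-\langle v,\theta'\rangle-2\delta r^{-2}\|\theta'-\theta\|^2$ is strictly smaller on the boundary of $\theta+r\B$ than at its center. It thus has an interior maximizer $\theta'$, at which $v+4\delta r^{-2}(\theta'-\theta)\in\partial F(\theta')$.
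\end{proof}

Set $Z=T_n-T$ and
\[
\omega(r)=\sup\{|Z(\theta)-Z(\theta')|:\ \theta,\theta'\in\Omega,\ \|\theta-\theta'\|\le r\}.
\]
Apply \eqref{eq:semiconcave} to one of $T,T_n$ and Lemma~\ref{lem:br} to the other, with $\delta=Lr^2/2+\omega(r)$. This gives
\begin{equation}\label{eq:modulus}
\Hg(T_n,T)\le(1+2L)r+4\omega(r)/r,\qquad 0<r<1.
\end{equation}

\subsection{Dual potentials and convergence of values}

We follow the entropy method of \cite{chizat,mnw,hsm}. Let $\mathcal C$ be the set of $L$-Lipschitz functions $\varphi:\mcU\to\R$ such that $\varphi(0)=0$ and $\varphi-\frac L2\|\cdot\|^2$ is concave. Set $\varphi^\theta(y)=\min_{u\in\mcU}\{c(\theta,u,y)-\varphi(u)\}$. Kantorovich duality \cite[Chapter 5]{villani} can be written
\begin{equation}\label{eq:dual}
T(\theta;\alpha,\beta)=\max_{\varphi\in\mathcal C}\Bigl\{\int\varphi\circ f_\theta\di\alpha+\int\varphi^\theta\di\beta\Bigr\}.
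\end{equation}
Indeed, if $\psi$ is a continuous optimal potential on $\Y$, then $u\mapsto\min_y\{c(\theta,u,y)-\psi(y)\}$ attains the maximum and belongs to $\mathcal C$ up to an additive constant.

Let $\mathcal F=\{\varphi\circ f_\theta\}$ and $\mathcal G=\{\varphi^\theta\}$, where $\varphi\in\mathcal C$ and $\theta\in\Omega$. These functions are bounded by a constant depending only on $d$ and $L$. By Bronshtein's theorem \cite{bronshtein}, uniformly bounded and uniformly Lipschitz convex functions on $\mcU$ can be covered by $\exp(K\varepsilon^{-d/2})$ balls of radius $\varepsilon$ in the uniform norm. The same bound holds for $\mathcal C$. It also holds for $\mathcal F$, $\mathcal G$, $\mathcal F-\mathcal F$ and $\mathcal G-\mathcal G$, since $\varphi\circ f_\theta$ and $\varphi^\theta$ are Lipschitz functions of $(\theta,\varphi)$.

For a class $\mathcal H$ with this entropy bound, whose elements are bounded by $b\le K$, Dudley's inequality \cite{vlb} reads
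\begin{equation}\label{eq:dudley}
\E\|\mu_n-\mu\|_{\mathcal H}\le K\inf_{0<a\le b}\Bigl\{a+n^{-1/2}\int_a^b\varepsilon^{-d/4}\di\varepsilon\Bigr\}.
\end{equation}
By \eqref{eq:dual}, $|Z|\le\|\mu_n-\mu\|_{\mathcal F}+\|\nu_n-\nu\|_{\mathcal G}$. Therefore
\begin{equation}\label{eq:values}
\E\sup_\Omega|Z|\le K\delta_n,\qquad
\delta_n=\begin{cases}n^{-1/2}&d\le3,\\ n^{-1/2}\log n&d=4,\\ n^{-2/d}&d\ge5.\end{cases}
\end{equation}
For a fixed $\theta$, the same argument gives $\E|Z(\theta)|\le K\delta_n$ with $K$ depending only on $d$ and $L$.

\section{Proofs of the convergence rates}\label{sec:upper}

\subsection{Arbitrary marginals}

For $d\ge2$, item 1 of Theorem~\ref{th:upper} follows from \eqref{eq:modulus} and \eqref{eq:values} with $r=\sqrt{\delta_n}$. For $d=1$, we improve the bound on $\omega(r)$ by showing that potentials at nearby parameters are close.

Potentials need not be unique, so we first work under the classical nondegeneracy condition for transportation problems. Two probability measures $\alpha,\beta$ on finite sets $A\subset\X$ and $B\subset\Y$ form a \emph{nondegenerate} pair if, for $A'\subset A$ and $B'\subset B$, the equality $\alpha(A')=\beta(B')$ holds only when $(A',B')$ is $(\emptyset,\emptyset)$ or $(A,B)$.

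\begin{lemma}[Parametric stability of potentials on the line]\label{lem:potentials}
Let $d=1$ and let $(\alpha,\beta)$ be nondegenerate. Let $\|\theta-\theta'\|\le r\le1$, and let $\varphi,\tilde\varphi$ be maximizers in \eqref{eq:dual} at $\theta,\theta'$ respectively. Set
\[
U=\tilde\varphi\circ f_{\theta'}-\varphi\circ f_\theta,\qquad V=\varphi^\theta-\tilde\varphi^{\theta'}.
\]
Then $U(A)\cup V(B)$ has diameter at most $K_1\sqrt r$, where $K_1$ depends only on $L$.
\end{lemma}

The proof shows that every intermediate level is a nearly critical value of $\tilde\varphi-\varphi$. It then covers these values, as in quantitative versions of Sard's theorem \cite{yomdin}.

\begin{proof}
Consider the nonnegative functions
\[
S=C(\theta,\cdot,\cdot)-\varphi\circ f_\theta-\varphi^\theta,\qquad
\tilde S=C(\theta',\cdot,\cdot)-\tilde\varphi\circ f_{\theta'}-\tilde\varphi^{\theta'}.
\]
They vanish on the supports of the optimal plans at $\theta$ and $\theta'$ respectively, and
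\begin{equation}\label{eq:slacks}
\bigl|S(x,y)-\tilde S(x,y)-U(x)+V(y)\bigr|\le Lr.
\end{equation}
Let $t$ lie strictly between the minimum and the maximum of $U(A)\cup V(B)$. By nondegeneracy, $\alpha\{U>t\}\ne\beta\{V>t\}$. If the first mass is larger, an optimal plan at $\theta$ charges a pair with $U(x)>t\ge V(y)$, and $S(x,y)=0$. If it is smaller, an optimal plan at $\theta'$ charges a pair with $U(x)\le t<V(y)$, and $\tilde S(x,y)=0$. In both cases \eqref{eq:slacks} gives
\[
S(x,y)\le Lr,\qquad \tilde S(x,y)\le Lr,\qquad |U(x)-t|\le Lr.
\]
Put $a_t=f_\theta(x)$ and $b_t=\partial_uc(\theta,a_t,y)$. Then $|t-(\tilde\varphi-\varphi)(a_t)|\le Kr$. The definition of $\varphi^\theta$ gives, for all $u\in[0,1]$,
\[
\varphi(u)-\varphi(a_t)\le c(\theta,u,y)-c(\theta,a_t,y)+S(x,y).
\]
The same inequality holds for $\tilde\varphi$ with $\tilde S(x,y)+Kr$ in place of $S(x,y)$, since replacing $\theta'$ by $\theta$ changes $f$ and $c$ by at most $Lr$. Hence both $h=\varphi$ and $h=\tilde\varphi$ satisfy
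\begin{equation}\label{eq:common}
h(u)-h(a_t)\le b_t(u-a_t)+\tfrac L2(u-a_t)^2+Kr.
\end{equation}

Set $z_t=2La_t-b_t\in[-3L,3L]$. For two levels $s,t$, let $\Delta=a_t-a_s$. Apply \eqref{eq:common} to $\tilde\varphi$ at level $s$ with $u=a_t$, and to $\varphi$ at level $t$ with $u=a_s$. Adding the two inequalities,
\[
t-s\le(b_s-b_t)\Delta+L\Delta^2+Kr=(z_t-z_s)\Delta-L\Delta^2+Kr\le\frac{(z_t-z_s)^2}{4L}+Kr.
\]
Divide $[-3L,3L]$ into $\lceil r^{-1/2}\rceil$ equal intervals. The levels $t$ for which $z_t$ lies in a given interval form a set of diameter at most $Kr$. These sets cover the interval of all levels, whose length is thus at most $K\sqrt r$.
\end{proof}

\begin{proposition}\label{prop:modulus}
If $d=1$, then $\E\,\omega(r)\le Kn^{-1/2}r^{3/8}$ for $0<r\le1$.
\end{proposition}

\begin{proof}
Let $\mathcal F_r$ and $\mathcal G_r$ consist of the elements of $\mathcal F-\mathcal F$ and $\mathcal G-\mathcal G$ with oscillation at most $(K_1+1)\sqrt r$. Fix $\theta,\theta'$ at distance at most $r$ and set $\Phi(\alpha,\beta)=T(\theta';\alpha,\beta)-T(\theta;\alpha,\beta)$. We claim that, for all probability measures $\alpha_0,\alpha_1,\beta_0,\beta_1$,
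\begin{equation}\label{eq:mixed}
|\Phi(\alpha_1,\beta_1)-\Phi(\alpha_0,\beta_0)|\le\|\alpha_1-\alpha_0\|_{\mathcal F_r}+\|\beta_1-\beta_0\|_{\mathcal G_r}.
\end{equation}

All the classes involved are totally bounded sets of continuous functions. They are therefore equicontinuous, and both sides of \eqref{eq:mixed} are weakly continuous in the measures. By approximation, we may assume that the measures live on finite sets $A$ and $B$. We enlarge these sets so that restriction to them decreases oscillations in $\mathcal F-\mathcal F$ and $\mathcal G-\mathcal G$ by at most $\sqrt r$. After a small perturbation of the weights, we may also assume that $(\alpha_0,\beta_0)$ is nondegenerate on $A,B$.

Let $(\alpha_t,\beta_t)_{t\in[0,1]}$ be the linear interpolation. For each nontrivial pair $(A',B')$, the affine function $t\mapsto\alpha_t(A')-\beta_t(B')$ is nonzero at $0$. Thus $(\alpha_t,\beta_t)$ is nondegenerate for all but finitely many $t$. By \eqref{eq:dual}, $t\mapsto T(\theta;\alpha_t,\beta_t)$ is a maximum of affine functions with bounded slopes. It is Lipschitz, and at almost every $t$ its derivative is the slope of any maximizer. The same holds at $\theta'$. Hence, for almost every $t$,
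\[
\frac{\mathrm d}{\mathrm dt}\Phi(\alpha_t,\beta_t)=\int U_t\di(\alpha_1-\alpha_0)-\int V_t\di(\beta_1-\beta_0),
\]
with $U_t\in\mathcal F_r$ and $V_t\in\mathcal G_r$ by Lemma~\ref{lem:potentials}. Integration in $t$ proves \eqref{eq:mixed}.

It follows that $\omega(r)\le\|\mu_n-\mu\|_{\mathcal F_r}+\|\nu_n-\nu\|_{\mathcal G_r}$. Subtract from each function its value at a fixed point, and apply \eqref{eq:dudley} with $b=(K_1+1)\sqrt r$. The integral is at most $Kb^{3/4}\le Kr^{3/8}$.
\end{proof}

By \eqref{eq:modulus}, $\E\,\Hg(T_n,T)\le K(r+n^{-1/2}r^{-5/8})$. The choice $r=n^{-4/13}$ completes the proof of item 1 of Theorem~\ref{th:upper}.

\subsection{One regular marginal}

Here we turn each population optimal plan into a nearly optimal empirical plan with nearly the same gradient. The main estimate is an integrated second-order bound for convex functions, of the kind used for entropic transport in \cite{cpt}.

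\begin{lemma}\label{lem:slack}
Under Assumption~\ref{ass:regular}, let $\varphi\in\mathcal C$, $\theta\in\Omega$ and $S(u,y)=c(\theta,u,y)-\varphi(u)-\varphi^\theta(y)$. Let $X,X',W\in\mcU$ and $Y\in\Y$ be random variables with $W\sim\mu$. Suppose that, almost surely, $S(X',Y)=0$ and both $X$ and $X'$ are within $h\le1/8$ of $W$. Then $\E S(X,Y)\le Kh^2$.
\end{lemma}

\begin{proof}
The function $S$ is nonnegative and $2L$-Lipschitz in $u$, so $S(X,Y)\le4Lh$. Let $Q=[3h,1-3h]^d$. The event $W\notin Q$ has probability at most $Kh$ and contributes at most $Kh^2$.

Suppose $W\in Q$. The points $X$, $X'$ and $X''=2X'-X$ lie in the cube $W+[-3h,3h]^d\subset\mcU$. The function $\chi=\frac L2\|\cdot\|^2-\varphi$ is convex and $S(\cdot,Y)-\chi$ is concave. Therefore
\[
S(X,Y)\le S(X,Y)+S(X'',Y)-2S(X',Y)\le\chi(X)+\chi(X'')-2\chi(X').
\]
The last expression does not change if we subtract from $\chi$ a supporting affine function at $W$. The resulting function is nonnegative and convex, so on the cube it is bounded by the sum of its values at the vertices. This gives
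\[
S(X,Y)\le\sum_{e\in\{-3h,3h\}^d}\bigl(\chi(W+e)+\chi(W-e)-2\chi(W)\bigr).
\]
Each term is nonnegative. Its Lebesgue integral over $W\in Q$ is the difference between the integrals of $\chi(\cdot+e)-\chi$ over $Q$ and over $Q-e$. This function is bounded by $Kh$, and the two sets differ by a set of volume at most $Kh$. The upper bound on the density of $\mu$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}, item 2]
Let $h=K_2r_n$. If $K_2$ is large enough, then $W_\infty(\mu_n,\mu)\le h$ outside an event of probability $Kn^{-2p-1}$. For $d\ge2$ this is \cite[Theorem 1.1]{gts}, which gives the rate $r_n$, with any prescribed polynomial failure probability, for densities bounded above and below on a cube. For $d=1$ it follows from the Dvoretzky--Kiefer--Wolfowitz inequality, because the quantile function of $\mu$ is $L$-Lipschitz. We take $n$ so large that $h\le1/8$.

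\emph{(1) Population subgradients are close to empirical ones.} Let $\Theta'=\Theta+\frac12\B$ and fix $(\theta,v)\in\Graph_{\Theta'}\partial T$. Let $\gamma$ be an optimal plan representing $v$ in \eqref{eq:envelope}, and let $\varphi$ be a maximizer in \eqref{eq:dual} for $T(\theta)$. Using the conditional laws of $\gamma$, draw auxiliary points $x_j'$ so that the pairs $(x'_j,y_j)$ are i.i.d.\ with law $\gamma$. Let $\gamma_n$ be their empirical measure and $\mu_n'$ its first marginal. Increase $K_2$ if necessary. By the preceding bound and Hoeffding's inequality, outside an event of probability $Kn^{-2p-1}$,
\[
W_\infty(\mu_n,\mu)\le h,\qquad W_\infty(\mu_n',\mu)\le h,\qquad\Bigl\|\int\nabla_\theta C(\theta,\cdot,\cdot)\di\gamma_n-v\Bigr\|\le h.
\]
Fix such a realization. By gluing, there are $X\sim\mu_n$, $W\sim\mu$ and $(X',Y)\sim\gamma_n$ with $X$ and $X'$ within $h$ of $W$. The function $S$ vanishes on the support of $\gamma$, so Lemma~\ref{lem:slack} applies. With \eqref{eq:dual}, it shows that the law $\tilde\gamma\in\Pi(\mu_n,\nu_n)$ of $(X,Y)$ satisfies
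\[
\int C(\theta,\cdot,\cdot)\di\tilde\gamma\le\int\varphi\di\mu_n+\int\varphi^\theta\di\nu_n+Kh^2\le T_n(\theta)+Kh^2.
\]
Moreover $\int\nabla_\theta C(\theta,\cdot,\cdot)\di\tilde\gamma$ is within $Kh$ of $v$, since $\nabla_\theta c$ is $L$-Lipschitz in $u$. Using $\tilde\gamma$ as a competitor, we get
\[
T_n(\theta')\le T_n(\theta)+\langle v,\theta'-\theta\rangle+Kh^2\qquad\text{whenever }\|\theta'-\theta\|=h.
\]
By Lemma~\ref{lem:br}, $(\theta,v)$ is within $Kh$ of $\Graph_\Omega\partial T_n$. The bounded set $\Graph_{\Theta'}\partial T\subset\R^{2p}$ contains a $1/n$-net with at most $Kn^{2p}$ points. A union bound shows that, with probability at least $1-K/n$,
\begin{equation}\label{eq:oneside}
\D(\Graph_{\Theta'}\partial T,\Graph_\Omega\partial T_n)\le Kh.
\end{equation}

\emph{(2) The reverse inclusion.} We use Minty's parameterization of a monotone graph. Assume \eqref{eq:oneside} and let $(\hat\theta,\hat v)\in\Graph_\Theta\partial T_n$. Let $\theta$ maximize $T-\langle\hat v,\cdot\rangle-5L\|\cdot-\hat\theta\|^2$ on $\hat\theta+\frac12\B$. Comparison with the center gives $\|\theta-\hat\theta\|\le2/5$. Hence
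\[
v:=\hat v+10L(\theta-\hat\theta)\in\partial T(\theta).
\]
Choose $(\theta',v')\in\Graph_\Omega\partial T_n$ within $Kh$ of $(\theta,v)$. Then $\|v'-\hat v-10L(\theta'-\hat\theta)\|\le Kh$. On the other hand, applying \eqref{eq:semiconcave} to $T_n$ at $\hat\theta$ and at $\theta'$ gives
\[
\langle v'-\hat v,\theta'-\hat\theta\rangle\le L\|\theta'-\hat\theta\|^2.
\]
Together these imply $9L\|\theta'-\hat\theta\|\le Kh$. Thus $\|\theta-\hat\theta\|\le Kh$ and $\|v-\hat v\|\le Kh$. We conclude that $\E\,\Hg(T_n,T)\le Kh+K/n$.
\end{proof}

\subsection{Sorting and sliced costs}

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm of a random variable.

\begin{lemma}\label{lem:sorting}
Under Assumption~\ref{ass:sorting}, $\|Z(\theta)-Z(\theta')\|_{\psi_2}\le Kn^{-1/2}\|\theta-\theta'\|$ for all $\theta,\theta'\in\Omega$.
\end{lemma}

\begin{proof}
Fix $\theta$ and a unit vector $e$. Let $\dot f,\dot g$ be the derivatives of $f,g$ at $\theta$ in the direction $e$, and let $Q,R$ be the quantile functions of $(f_\theta)_\#\mu$ and $(g_\theta)_\#\nu$. Since $\partial_{12}c_0\le0$, the monotone coupling of the outputs is optimal \cite{css}. We lift it by drawing $s$ uniformly in $[0,1]$, then $x\sim\mu$ given $f_\theta(x)=Q(s)$, and $y\sim\nu$ given $g_\theta(y)=R(s)$. The corresponding subgradient $v$ satisfies
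\[
\langle v,e\rangle=\int_0^1\partial_1c_0(Q,R)\di A+\int_0^1\partial_2c_0(Q,R)\di B,
\]
where $A(s)=\int_0^s\E_\mu[\dot f\mid f_\theta=Q(s')]\di s'$ and $B$ is defined in the same way from $g$ and $\nu$. Define $Q_n,R_n,A_n,B_n,v_n$ likewise from the empirical measures.

Let $\mathcal H$ consist of the functions $h=\one_{\{f_\theta<t\}}+q\one_{\{f_\theta=t\}}$, with $t\in\R$ and $q\in[0,1]$. The function $A$ is $L$-Lipschitz, and its graph is exactly
\[
\Bigl\{\Bigl(\int h\di\mu,\int h\dot f\di\mu\Bigr):h\in\mathcal H\Bigr\}.
\]
The same holds for $A_n$ and $\mu_n$. Let $\Delta(\theta,e)$ be the sum of $\|\mu_n-\mu\|_{\mathcal H}$, $\|\mu_n-\mu\|_{\dot f\mathcal H}$ and the two analogous quantities for $g$ and $\nu$. Comparing the points of the two graphs that correspond to the same $h$ gives $\|A_n-A\|_\infty\le(1+L)\Delta$. The $L^1$ distance between quantile functions equals that between distribution functions, so $\|Q_n-Q\|_{L^1}\le\Delta$. The same bounds hold for $B$ and $R$.

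Because $Q$ and $R$ are monotone, the functions $\partial_ic_0(Q,R)$ have total variation at most $2L$. Replace first $(Q_n,R_n)$ by $(Q,R)$ in the formula for $\langle v_n,e\rangle$, and then integrate by parts. We obtain $|\langle v_n-v,e\rangle|\le K\Delta(\theta,e)$.

The class $\mathcal H$ consists of convex combinations of indicators of nested sets. Symmetrization and Doob's maximal inequality give $\E\Delta\le Kn^{-1/2}$, and the bounded differences inequality then gives $\|\Delta\|_{\psi_2}\le Kn^{-1/2}$. Finally, by \eqref{eq:semiconcave}, wherever the restriction of $T$ to a line of direction $e$ is differentiable, its derivative equals $\langle v,e\rangle$ for every subgradient $v$. The same holds for $T_n$. Thus
\[
|Z(\theta+te)-Z(\theta)|\le K\int_0^t\Delta(\theta+t'e,e)\di t',
\]
and the claim follows from the convexity of $\|\cdot\|_{\psi_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}, item 3, and of Corollary~\ref{cor:sliced}]
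Lemma~\ref{lem:sorting} and chaining on the bounded set $\Omega\subset\R^p$ \cite[Corollary 2.2.8]{vdvw} give
\[
\E\,\omega(r)\le Kn^{-1/2}\,r\sqrt{\log(2/r)}.
\]
Take $r=n^{-1/2}$ in \eqref{eq:modulus} to obtain item 3. For sliced costs, write
\[
\ST_{n,k}-\ST=\frac1k\sum_{j}\bigl(T_n^{\xi_j}-T^{\xi_j}\bigr)+\Bigl(\frac1k\sum_jT^{\xi_j}-\ST\Bigr).
\]
Apply Lemma~\ref{lem:sorting} to the first term, conditionally on the directions, and Hoeffding's inequality to the second. The increment between $\theta$ and $\theta'$ then has sub-Gaussian norm at most $KN^{-1/2}\|\theta-\theta'\|$. Both $\ST$ and $\ST_{n,k}$ become concave after subtracting $\frac L2\|\cdot\|^2$, so they satisfy \eqref{eq:semiconcave} and hence \eqref{eq:modulus}. We conclude as before.
\end{proof}

\subsection{The stochastic subgradient method}

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
In this proof, constants depend only on $d$ and $L$. Define $r>0$ by $r^2=\delta_n+(\log n/n)^{1/4}$, so that $s^{-1/2}\le r$. It suffices to prove $\E\res_T(\hat\theta)\le Kr$, and we may assume $r<1$.

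\emph{(1) Descent.} Let $v_t\in\partial T_n(\theta_t)$ be the subgradient given by the plan used at step $t$. Then $\E\|G_t-v_t\|^2\le L^2/s$. With $\Delta_t=\theta_{t+1}-\theta_t$, the vector $\zeta_t=-G_t-2L\Delta_t$ belongs to $N_\Theta(\theta_{t+1})$. In particular $\langle G_t,\Delta_t\rangle\le-2L\|\Delta_t\|^2$. By \eqref{eq:semiconcave} and Young's inequality,
\[
T_n(\theta_{t+1})\le T_n(\theta_t)-L\|\Delta_t\|^2+\|G_t-v_t\|^2/(2L).
\]
Since $|T_n|\le L$, summation gives $\sum_t\E\|\Delta_t\|^2\le3$. Hence $s^{-1}\sum_t\E\|\Delta_t\|\le Kr$.

\emph{(2) Generalization.} We use a sample compression argument \cite{lw}. Any list $I$ of $s^2$ pairs of indices can be fed to the recursion in place of the random draws. It produces points $\theta_t^I$ and vectors $G_t^I$ that depend only on the listed samples. Let $\bar\theta_t^I$ maximize $T-\langle G_t^I,\cdot\rangle$ on the sphere of radius $r$ around $\theta^I_t$.

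By \eqref{eq:dual}, changing one sample changes $T_n$ by at most $K/n$ uniformly. For fixed $I$, replace the listed samples in $T_n$ by independent copies. This changes $T_n$ by at most $Ks^2/n$ and makes it independent of $\theta_t^I$ and $\bar\theta^I_t$. The fixed-parameter version of \eqref{eq:values} and the bounded differences inequality give, at each of these points and for $u>0$,
\[
\mathbb P\bigl(|Z|>K(\delta_n+s^2/n+u/\sqrt n)\bigr)\le e^{-u^2}.
\]
There are at most $2s\,n^{2s^2}$ such points as $I$ and $t$ vary. The maximum $M$ of $|Z|$ over them thus satisfies $\E M\le K(\delta_n+s\sqrt{\log n/n})\le Kr^2$.

Now let $I$ be the list actually drawn. By the definition of $\bar\theta^I_t$ and \eqref{eq:semiconcave} for $T_n$, every $\theta'$ at distance $r$ from $\theta_t$ satisfies
\[
T(\theta')\le T(\theta_t)+\langle G_t,\theta'-\theta_t\rangle+2M+r\|G_t-v_t\|+Lr^2/2.
\]
Lemma~\ref{lem:br} gives $\E\dist((\theta_t,G_t),\Graph_\Omega\partial T)\le Kr$. The point $(\theta_{t+1},-\zeta_t)$ is within $(1+2L)\|\Delta_t\|$ of $(\theta_t,G_t)$. Averaging over $t$ concludes the proof.
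\end{proof}

\section{Hard instances for smooth unit costs}\label{sec:lower}

We now prove Theorem~\ref{th:lower}. Throughout, $\Theta=[-1,1]$, $\Omega=(-2,2)$, $\X=\mcU$ and $f_\theta(x)=x$. The costs are polynomials in $(\theta,x)$ whose coefficients are continuous in $y$, so Assumption~\ref{ass:smooth} holds.

\subsection{Reduction to the estimation of a slope}

Under \eqref{eq:growth}, we have
\begin{equation}\label{eq:res}
\tfrac12|\theta-\theta_*|\le\res_T(\theta)\le|\theta-\theta_*|\qquad\text{for all }\theta\in\Theta.
\end{equation}
The upper bound holds because $0\in\partial T(\theta_*)$. For the lower bound, let $(\theta',v)\in\Graph_\Omega\partial T$ be within $\varepsilon$ of $(\theta,-\zeta)$, with $\zeta\in N_\Theta(\theta)$. If $\theta-\theta_*>\varepsilon$, then $\zeta\ge0$ and $\theta'>\theta_*$, so $\varepsilon\ge v\ge\theta'-\theta_*\ge\theta-\theta_*-\varepsilon$. The other sign is symmetric. It is therefore enough to bound the error in estimating $\theta_*$.

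We obtain \eqref{eq:growth} by adding a ridge term to a base cost $c^0$, whose transport objective is denoted by $T^0$.

\begin{lemma}\label{lem:ridge}
Let $0<r\le1$, $A\ge1$ and $0\le a\le1$. Suppose that
\begin{enumerate}
\item $T^0$ has derivative $a\theta+b$ on $(-r,r)$;
\item $|v|\le A(|\theta|+r)$ for all $(\theta,v)\in\Graph_\Omega\partial T^0$.
\end{enumerate}
If $\lambda\ge8A$, then $T=T^0+\frac\lambda2\theta^2$ satisfies \eqref{eq:growth} with $\theta_*=-b/(a+\lambda)$.
\end{lemma}

\begin{proof}
We have $|b|\le Ar$, so $|\theta_*|\le r/8$. On $(-r,r)$, $T'(\theta)=(a+\lambda)(\theta-\theta_*)$. For $|\theta|\ge r$, every subgradient of $T$ has the sign of $\theta$ and modulus at least $(\lambda-2A)|\theta|\ge|\theta-\theta_*|$.
\end{proof}

In each family below, $A$ is an absolute constant and $a$ is the same for all members. Estimating $\theta_*$ is then equivalent to estimating the slope $b$. For finitely supported marginals, we certify optimality by complementary slackness: a plan is optimal if, for some function $\phi$ on the support of $\mu$, each $y$ is coupled only with minimizers of $c^0(\theta,\cdot,y)-\phi$ on that support.

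We use two testing bounds. The first is Le Cam's method. If two distributions have $\chi^2$ divergence at most $1/(4n)$, then by Pinsker's inequality their $n$-fold products are within $1/2$ in total variation. Under one of the two, any estimator of a real parameter then errs by at least half the difference of its two values, with probability at least $1/4$.

This already gives the rates $n^{-1/2}$ in items 2 and 3. Take $\mu$ uniform, $\Y=\{-1,1\}$ and $c=\frac12(\theta-y)^2$. For $d=1$, this cost satisfies Assumption~\ref{ass:sorting} with $g_\theta(y)=(\theta-y+3)/6$. The point $\theta_*$ is the mean of $\nu$, and we compare the means $0$ and $1/(2\sqrt n)$.

The second bound is the moment matching method of \cite{lns,cailow}. For $t\in[-1,1]^M$ and $0<\tau\le1$, let
\[
P_t(j,\sigma)=\frac{1+\sigma\tau t_j}{2M},\qquad (j,\sigma)\in\{1,\dots,M\}\times\{-1,1\}.
\]

\begin{lemma}\label{lem:coins}
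Let $h$ be continuous on $[-1,1]$. Suppose that its uniform distance to polynomials of degree $k$ is at least $\kappa_0k^{-\beta}$ for all $k\ge1$, where $\kappa_0,\beta>0$. Let $M$ be large enough, depending on $h$, and assume $n\tau^2\le M$. Then for any estimator of $\bar h(t)=M^{-1}\sum_jh(t_j)$ based on $n$ samples from $P_t$, there is $t$ for which the error is at least $\kappa(\log M)^{-\beta}$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log M\rceil$ and let $E$ be the distance from $h$ to polynomials of degree $k$. By the Hahn--Banach and Riesz theorems, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int h\di(\pi_1-\pi_0)=2E$. Under hypothesis $i$, draw the $t_j$ independently from $\pi_i$. By Chebyshev's inequality, $\bar h(t)$ is within $E/2$ of $\int h\di\pi_i$ with probability $1-o(1)$ as $M\to\infty$.

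The labels $j$ of the observations have the same law under both hypotheses. Condition on them, and let $n_j$ be the number of occurrences of $j$. The groups of signs attached to different labels are independent. The group of label $j$ has density $\int\prod_l(1+\sigma_l\tau u)\di\pi_i(u)$ with respect to uniform signs. Expand the product and use Parseval's identity. The squared total variation distance between the two laws of this group is then at most $\sum_{l>k}\binom{n_j}{l}\tau^{2l}$. Since $\E\binom{n_j}l\le(n/M)^l/l!$, the two laws of the whole sample are within
\[
M\Bigl(\sum_{l>k}\frac1{l!}\Bigr)^{1/2}=o(1)
\]
in total variation. An estimator with error below $E/2$ with probability above $3/4$ for every $t$ would give a test whose two error probabilities sum to at most $1/2+o(1)$. This is impossible.
\end{proof}

By Bernstein's theorem \cite{bernstein}, if $\beta>0$ is not an even integer, then $|t|^\beta$ satisfies the hypothesis of Lemma~\ref{lem:coins}. The substitution $(1+t)/2=u^2$ shows that $((1+t)/2)^{\beta/2}$ satisfies it with the same $\beta$.

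In the next two subsections, $\Y=\mcU\times\B$ and
\begin{equation}\label{eq:quadratic}
c^0(\theta,x,(z,w))=\tfrac12\|x-z-\theta w\|^2.
\end{equation}

\subsection{A folded chain in dimensions two, three and four}

Let $d\in\{2,3\}$. The case $d=4$ follows by placing the three-dimensional example in a face of the cube. We need a chain of points whose squared distances dominate the differences of their indices. This is the geometry behind Whitney's counterexample to Sard's theorem \cite{whitney} and Assouad's snowflake embeddings \cite{assouad}.

\paragraph{The chain.}
Let $k$ be the smallest integer such that $N:=2^{dk}-1\ge\sqrt n$. The Hilbert curve \cite{sagan} lists the points of $\{0,\dots,2^k-1\}^d$ as $h_0,\dots,h_N$, so that consecutive points are neighbors and each dyadic subcube occupies an interval of indices. We open gaps between the subcubes. Let $2^{l(j)}$ be the largest power of two dividing $j$, and define
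\[
\Sigma(m)=\sum_{j=1}^m2^{d\,l(j)/2},\qquad
\frac1\ell=\Sigma(2^k-1)=\sum_{l=0}^{k-1}2^{k-l-1}2^{dl/2}.
\]
Then $\ell$ is of order $n^{-1/4}/\log n$ for $d=2$ and of order $n^{-1/4}$ for $d=3$. Set $u_i=\ell\,\Sigma(h_i)\in\mcU$, where $\Sigma$ acts on each coordinate.

For $i\ne j$, let $2^{l+1}$ be the side of the smallest dyadic cube containing $h_i$ and $h_j$. Then $|i-j|<2^{d(l+1)}\le8\cdot2^{dl}$. In some coordinate the two points lie in different halves of this cube, so $\|u_i-u_j\|\ge\ell\,2^{dl/2}$. Hence
\begin{equation}\label{eq:snowflake}
\|u_i-u_j\|\ge\ell,\qquad\|u_i-u_j\|^2\ge\ell^2|i-j|/8.
\end{equation}

\paragraph{The marginals.}
For $1\le i\le N$, define the link $e_i=(z_i,w_i)\in\Y$ by
\[
z_i=\frac{u_{i-1}+u_i}2,\qquad w_i=\ell\,\frac{u_{i-1}-u_i}{\|u_i-u_{i-1}\|^2}.
\]
Let $\nu$ be uniform on the links. For $q\in(0,1)^N$, let $\gamma_q$ give mass $q_i/N$ to $(u_i,e_i)$ and mass $(1-q_i)/N$ to $(u_{i-1},e_i)$. Let $\mu_q$ be its first marginal.

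\paragraph{Optimality.}
The two endpoints of a link satisfy
\begin{equation}\label{eq:ends}
c^0(\theta,u_i,e_i)-c^0(\theta,u_{i-1},e_i)=\theta\ell.
\end{equation}
For any $u_j$, let $u_{i'}$ be the nearer endpoint of $e_i$ and let $D=\|u_j-u_{i'}\|$. The two endpoints differ in one coordinate, and that coordinate of $u_j$ is not strictly between theirs. Therefore
\[
\|u_j-z_i\|^2-\|u_{i'}-z_i\|^2=\langle u_j-u_i,u_j-u_{i-1}\rangle\ge D^2,
\]
and
\begin{equation}\label{eq:away}
c^0(\theta,u_j,e_i)-c^0(\theta,u_{i'},e_i)\ge D^2/2-|\theta|D.
\end{equation}
Set $\phi(u_j)=j\ell\theta$. By \eqref{eq:snowflake}, $|\phi(u_j)-\phi(u_{i'})|+|\theta|D\le9|\theta|D^2/\ell$. If $|\theta|\le r:=\ell/18$, then \eqref{eq:ends} and \eqref{eq:away} show that both endpoints minimize $c^0(\theta,\cdot,e_i)-\phi$. So $\gamma_q$ is optimal for all these $\theta$. The first condition of Lemma~\ref{lem:ridge} holds with
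\[
a=\frac1N\sum_i\|w_i\|^2,\qquad b=\frac\ell N\sum_i\Bigl(q_i-\frac12\Bigr).
\]

For the second condition, let $\gamma$ be optimal at an arbitrary $\theta$ and put $\bar D=\int D\di\gamma$. Comparing $\gamma$ with $\gamma_q$ by means of \eqref{eq:ends} and \eqref{eq:away} gives $\bar D^2/2\le|\theta|(\bar D+\ell)$. Thus $\bar D\le4|\theta|+\ell$. Since $|\partial_\theta c^0|\le|\theta|+\ell/2+D$, formula \eqref{eq:envelope} gives $|v|\le5|\theta|+3\ell/2\le27(|\theta|+r)$.

\paragraph{Two indistinguishable marginals.}
Take
\[
q_i=\frac12,\qquad q_i'=\frac12+\frac{\min(i,N+1-i)}{4N}.
\]
Each atom of $\mu_q$ has mass at least $1/(2N)$, and its mass under $\mu_{q'}$ differs by at most $1/(4N^2)$. Hence
\[
\chi^2(\mu_{q'},\mu_q)\le(N+1)\frac{2N}{16N^4}\le\frac1{4N^2}\le\frac1{4n}.
\]
The two slopes differ by at least $\ell/16$. Le Cam's bound, Lemma~\ref{lem:ridge} and \eqref{eq:res} prove item 1 of Theorem~\ref{th:lower} for $d=2,3,4$.

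\subsection{Radial perturbations of the uniform distribution}

Let $d\ge3$ and let $\mu$ be uniform on $\mcU$. Put $m=\lceil n^{1/d}\rceil$, $M=m^d$, $\tau=1$ and $\ell=1/(3m)$. Divide $\mcU$ into $M$ equal cubes with centers $o_j$. The balls $o_j+\ell\B$ are disjoint, and their total volume $a\in(0,1)$ depends only on $d$.

Fix $t\in[-1,1]^M$. For $x=o_j+\ell\varrho e$, with $0<\varrho<1$ and $\|e\|=1$, let $\sigma=1$ if $\varrho^d\le(1+t_j)/2$ and $\sigma=-1$ otherwise. Define
\[
z(x)=o_j+\ell\Bigl(\frac12-\frac\sigma4\Bigr)e,\qquad w(x)=-\sigma e.
\]
At all other points, set $(z(x),w(x))=(x,0)$. Let $\nu_t$ be the image of $\mu$ under $(z,w)$. Given that $x$ lies in a ball, the pair $(j,\sigma)$ has law $P_t$, and $e$ is uniform and independent of it. A sample from $\nu_t$ can thus be simulated from a sample from $P_t$ without knowing $t$.

Let $|\theta|<r:=\ell/4$. Near each ball, the map $x\mapsto z(x)+\theta w(x)$ is radial around $o_j$. As $\|x-o_j\|$ increases, the radius of the image equals $\ell/4-\theta$, then $3\ell/4+\theta$, then $\|x-o_j\|$. This profile is nonnegative and nondecreasing. The map is therefore, almost everywhere, the gradient of a locally convex function equal to $\|x\|^2/2$ outside the balls. Such a function is convex, so the plan induced by $(z,w)$ is optimal for the cost \eqref{eq:quadratic}.

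On this plan, $\partial_\theta c^0=\theta+\ell(\frac14+\sigma(\varrho-\frac12))$ inside the balls and $\partial_\theta c^0=0$ outside. In each ball, $\varrho^d$ is uniform on $[0,1]$. The first condition of Lemma~\ref{lem:ridge} thus holds with this $a$ and with $b=a\ell\,\bar h(t)$, where
\[
h(t)=\frac{2d}{d+1}\Bigl(\frac{1+t}2\Bigr)^{1+1/d}+\text{an affine function of }t.
\]
For arbitrary $\theta$, formula \eqref{eq:envelope} and the Cauchy--Schwarz inequality give $|v|\le\sqrt{2T^0(\theta)}\le\ell+|\theta|$. This is the second condition, with $A=4$.

Lemma~\ref{lem:coins}, with $\beta=2+2/d\in(2,3)$, gives an error of at least $\kappa n^{-1/d}(\log n)^{-3}$. This proves item 2 of Theorem~\ref{th:lower} for $d\ge3$, and item 1 for $d\ge5$.

\begin{remark}[A generative formulation]
The same bound holds for a generator with uniform latent variable and fixed data, without a ridge term. Take $G(\theta,x)=(x,\theta x,\sqrt\lambda\,\theta)\in\R^{2d+1}$ and data $y=(z,w,-\langle z,w\rangle/\sqrt\lambda)$, with $(z,w)\sim\nu_t$. Expanding $\frac12\|G(\theta,x)-y\|^2$ shows that the transport objective is $T^0+\frac{\lambda'}2\theta^2$ plus a constant. Here $\lambda'=\lambda+d/3-a\ge\lambda$ does not depend on $t$.
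\end{remark}

\subsection{A chain fed by many reservoirs in dimension one}

It remains to treat item 1 for $d=1$. We combine the two previous mechanisms: many small hidden imbalances are all routed through one long chain. Let $\Y$ be the set of links $y=(v_0,v_1,z,w)\in[0,1]^4$ with $|v_1-v_0|\ge1/8$, and let
\[
c^0(\theta,x,y)=(x-v_0)^2(x-v_1)^2+(z+\theta w)\frac{x-v_0}{v_1-v_0}.
\]
Serving the link $y$ costs $0$ from its endpoint $v_0$ and $z+\theta w$ from its endpoint $v_1$. Let $v_i$ be the endpoint nearer to $x$ and put $D=|x-v_i|$. The other endpoint is at distance at least $1/16$ from $x$, so
\begin{equation}\label{eq:well}
c^0(\theta,x,y)-c^0(\theta,v_i,y)\ge D^2/256-8|z+\theta w|D.
\end{equation}

\paragraph{The marginals.}
Set $\eta=10^{-5}$ and
\[
M=\lceil n^{1/13}\rceil,\qquad N=M^2,\qquad\tau=N^{-3},\qquad z_0=\eta/N,\qquad r=\eta/N^2.
\]
Then $n\tau^2\le M$. Define $m$ by $Mm(2+(N+2)\tau)=1$, so that $1/5\le Mm\le1/2$, and let $q=Mm\tau$.

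The support of $\mu$ consists of the chain points
\[
u_i=\frac i{8N}+\frac14\one_{\{i\text{ odd}\}},\qquad0\le i\le N,
\]
and of $2M$ reservoirs $s_{j,\sigma}\in[1/2,1]$ at mutual distances at least $1/(4M)$, where $1\le j\le M$ and $\sigma=\pm1$. The measure $\mu$ gives mass $m$ to each reservoir, $2q$ to $u_0$, and $q$ to each other chain point. For $t\in[-1,1]^M$, the measure $\nu_t$ has three kinds of atoms:
\begin{itemize}
\item the chain links $(u_{i-1},u_i,0,1)$, $1\le i\le N$, of mass $q$;
\item the inlets $(s_{j,\sigma},u_N,z_0,0)$, of mass $m(1+\sigma\tau t_j)$;
\item the outlets $(u_0,s_{j,\sigma},z_0,0)$, of mass $m\tau$.
\end{itemize}
Both measures have total mass one. Again, a sample from $\nu_t$ can be simulated from a sample from $P_t$.

\paragraph{Optimality.}
Call a reservoir \emph{short} if $\sigma t_j\ge0$, and let $J=m\tau\sum_j|t_j|\le q$. Consider the following plan.
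\begin{itemize}
\item A short reservoir sends all its mass to its inlet, which receives the missing mass $m\tau|t_j|$ from $u_N$.
\item Any other reservoir fills its inlet and sends its surplus $m\tau|t_j|$ to its outlet.
\item The remaining demand $2q-J$ of the outlets is served by $u_0$.
\item The $i$th chain link receives $J$ from $u_{i-1}$ and $q-J$ from $u_i$.
\end{itemize}
This plan has marginals $\mu,\nu_t$, and its cost is $2z_0J+N(q-J)\theta$.

Let $|\theta|\le r$, so that $N|\theta|\le z_0$. Set $\phi(u_i)=i\theta$. Set $\phi=N\theta-z_0$ on short reservoirs and $\phi=z_0$ on the others. The values of $c^0-\phi$ at the endpoints of each link are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & at $v_0$ & at $v_1$\\ \hline
$i$th chain link & $-(i-1)\theta$ & $-(i-1)\theta$\\
inlet of a short reservoir & $z_0-N\theta$ & $z_0-N\theta$\\
other inlet & $-z_0$ & $z_0-N\theta$\\
outlet of a short reservoir & $0$ & $2z_0-N\theta$\\
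other outlet & $0$ & $0$
\end{tabular}
\end{center}
In each row, the plan uses only endpoints with the smallest value.

It remains to exclude the other points of the support of $\mu$. Consider two such points at distance $D>0$. If they are $u_i$ and $u_j$, then $D\ge|i-j|/(8N)$, and their values of $\phi$ differ by at most $64\eta D^2$. Otherwise $D\ge1/(8M)$, and the values differ by at most $4z_0\le256\eta D^2$. In both cases $D\ge1/(8N)$, so every link in the support of $\nu_t$ has $8|z+\theta w|D\le8z_0D\le64\eta D^2$. Since $320\eta<1/256$, inequality \eqref{eq:well} shows that $c^0(\theta,\cdot,y)-\phi$ is minimized at an endpoint of $y$. The plan is therefore optimal.

\paragraph{The slope.}
The first condition of Lemma~\ref{lem:ridge} holds with $a=0$ and
\[
b=Nq\Bigl(1-\frac1M\sum_j|t_j|\Bigr),\qquad\frac1{5N^2}\le Nq\le\frac1{2N^2}.
\]
The derivative $\partial_\theta c^0$ is bounded by $8$ on chain links and vanishes on the other links. So all subgradients satisfy $|v|\le8Nq\le4r/\eta$, which gives the second condition. Lemma~\ref{lem:coins} with $h(t)=|t|$ yields an error of at least $\kappa N^{-2}/\log M$, which is of order $n^{-4/13}/\log n$. This completes the proof of Theorem~\ref{th:lower}. \qed

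\section{Conclusion}

For costs and models bounded in $C^2$ and a fixed number of parameters, critical points of the empirical transport objective are minimax optimal up to logarithmic factors in each of the three settings considered. The rate differs from that of the transport value, and the difference appears already in dimension one. Sorting restores the parametric rate, and so does one regular marginal of dimension at most two.

Several questions remain open. Our upper and lower bounds agree up to constants for arbitrary marginals in dimension three, and leave logarithmic gaps elsewhere. For $d<8$, we do not know whether the optimal rates can be attained with constants independent of the number of parameters. The constructions for arbitrary marginals in dimensions one to four use a short interval of parameters, so faster rates may hold there for a typical parameter.

\end{document}
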